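# Herding in a Horde of Bandits: Tight Confidence and Regret Bounds on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In the horde of bandits of Vaswani, Schmidt and Lakshmanan, Thompson sampling serves $n$ users from the posterior of a Gaussian Markov random field (GMRF) on their social graph. We ask how far this posterior can be trusted for an individual user when the data are collected adaptively. We show that user $i$'s estimate can be wrong by order $\kappa_i\sqrt d$ posterior standard deviations and, up to logarithms, by no more. Here $d\ge2$ is the feature dimension and $\kappa_i$ is an explicit function of the graph. For $d\ge4$ and long horizons $T$, this determines the worst-case regret of Thompson sampling and UCB with the best posterior inflation: it is $\tilde\Theta\big(d\sqrt{T\sum_i\kappa_i^2}\big)$ on every graph. With the normalized Laplacian the rate is $d\sqrt{nT}$, a factor $\sqrt n$ below the known bound. With the combinatorial Laplacian it is $d\sqrt{(n+|\mathcal E|)T}$, so each edge costs as much as a new user, even when all users have identical preferences. Finally, without inflation the regret can stay linear for nearly exponentially many rounds on a sequence fixed in advance.

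## 1 Introduction

Suppose a recommender system learns its users' tastes online and knows which users are friends. The gang of bandits (GOB) model [4] gives each user a linear bandit and couples neighbours through a graph Laplacian. Vaswani et al. [12] interpret this coupling as a GMRF prior and obtain a Thompson sampling algorithm that scales to large networks.

However, it is unclear how widely that algorithm should sample. As stated in [12], it draws from the posterior itself. The regret analysis in their supplement uses a scale factor of order $\sqrt{dn}$ and gives $\tilde O(dn\sqrt T)$, whereas their experiments shrink the variance. There is a reason for caution. Items are recommended when they are overestimated, so each user's data carry a small selection bias. The GMRF pools users as if their errors cancelled, but these biases can all point the same way. We call this effect *herding*.

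In this paper, we ask how much inflation each user needs, and what that inflation costs. A diagonal scaling of the prior defines a *herding factor* $\kappa_i$ for every user. We prove confidence bounds proportional to $\kappa_i$, with a matching lower bound for every graph, user and regularization strength (Section 3). We then give matching upper and lower bounds on the regret, where the lower bound allows the inflation to depend on the entire history. We also show that the uninflated algorithm creates the bias through its own choices (Section 4). Section 5 evaluates the bounds for standard priors. Complete proofs are in the supplementary material.

## 2 Related Work

**Graph-based bandits:** The analyses in [4, 12] treat all users as one $dn$-dimensional problem, with worst-case bound $\tilde O(dn\sqrt T)$. Wu and Amini [13] replace $dn$ by an effective dimension, which can approach $dn$ for a fixed prior and a long horizon. Yang et al. [14] report $\tilde O(d\sqrt{nT})$ regret for a UCB method with the random-walk Laplacian. Their analysis concerns a first-order approximation of the estimator and uses a different precision matrix. We study the exact GMRF posterior.

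**Multitask confidence bounds:** The closest upper bounds are those of Sessa et al. [11], for the complete graph with edge weights $b/n$. Their noise term is either the joint one for all users, or the single-user one multiplied by $\sqrt{1+bn}$. For linear rewards we lower this multiplier to $\sqrt{(1+b)/(1+b/n)}$, extend it to all graphs, and show that it is tight.

**Adaptive bias:** Bandit data are known to give biased estimates [10]. Lattimore [8] and Hu and Simchi-Levi [7] construct regression problems in which sequential design forces wider confidence intervals. Hamidi and Bayati [6] make uninflated linear Thompson sampling fail in high dimension. They stack many slightly biased blocks, and then offer the underestimated action against the zero vector. Our lower bounds borrow this plan, as well as the idea of choosing covariates from past noise. In our setting every item involves one user and $d$ may be constant, so the graph has to add up the biases. Our contribution is to determine how much it adds.

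## 3 Calibrating the Gang of Bandits

We first describe the framework, then define the herding factor, and finally show that it governs the confidence intervals. We write $\|x\|_M^2=x^TMx$, and $e_j$ for a standard basis vector. For a matrix, $\|L\|$ is the spectral norm and $\|L\|_\infty$ is the largest absolute row sum. The letters $c,C$ denote positive absolute constants. Tildes hide logarithms of $n,K,T$ and $1/\lambda$.

### 3.1 Framework

In round $t$, a user $i_t$ and a set of at most $K$ items in $\mathbb R^d$ are presented. Both may depend on the history, as in [1, 2]. The algorithm picks an item $x_t$ and observes a rating $r_t$. User $i$ has an unknown preference vector $w_i^*$. The regret $R(T)$ is the sum over $T$ rounds of $\max_x x^Tw^*_{i_t}-x_t^Tw^*_{i_t}$, where $x$ ranges over the available items.

**Assumption 1.** All items and preference vectors have norm at most 1.

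**Assumption 2.** The rating is $r_t=x_t^Tw^*_{i_t}+\eta_t$, where $\eta_t$ is conditionally centred and 1-sub-Gaussian.

Our lower bounds use independent standard normal noise, which is the noise that the GMRF model assumes.

**Assumption 3.** The $n\times n$ matrix $L$ is symmetric, has non-positive off-diagonal entries, and satisfies $L\succeq I_n$.

Such a matrix and its principal submatrices have entrywise non-negative inverses. Adding a non-negative diagonal matrix decreases the inverse entrywise [3]. The main examples have the form $L=L_G+I_n$ for a graph with edge set $\mathcal E$. In the *normalized prior* of [12], $L_G$ is the normalized Laplacian. In the *combinatorial prior* of [4], it is the ordinary, possibly weighted, Laplacian.

Let $A_{i,t}$ and $b_{i,t}$ be the sums of $xx^T$ and $rx$ over user $i$'s rounds up to time $t$. For $\lambda>0$, the posterior is $\mathcal N(\hat w_t,\Sigma_t^{-1})$, where
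$$\Sigma_t=\lambda L\otimes I_d+\operatorname{diag}(A_{1,t},\dots,A_{n,t}),\qquad \hat w_t=\Sigma_t^{-1}b_t .$$
The posterior standard deviation of user $i$'s mean rating of $x$ is $s_t(i,x)=\|e_i\otimes x\|_{\Sigma_t^{-1}}$. For a unit vector $x$, it is at most its prior value $\sigma_i=\sqrt{(L^{-1})_{ii}/\lambda}$. We put $\Lambda=\max\{1,\lambda\|L\|\}$.

### 3.2 Connection to Matrix Scaling

The function $\frac12a^TLa-\sum_i\log a_i$ is strictly convex on the positive orthant, and it diverges at the boundary and at infinity. Its minimizer is therefore the unique positive vector satisfying
$$(La)_i=1/a_i\quad\text{for all }i. \tag{1}$$
This is the classical scaling of $L$ to unit row sums [9]. We define the herding factors and their total by
$$\kappa_i=\frac{a_i}{\sqrt{(L^{-1})_{ii}}},\qquad H=\sum_{i=1}^n\kappa_i^2 .$$
They do not depend on $\lambda$.

**Lemma 1.**

(a) We always have $1\le\kappa_i\le\sqrt n$, $\ \sum_ia_i^2\le n$, and $a_i^{-2}\le L_{ii}$.

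(b) For the normalized prior, $a_i\le\kappa_i\le\sqrt2a_i$. Hence $n\le H\le2n$.

(c) For the combinatorial prior, $\kappa_i^2=1/(L^{-1})_{ii}$. If the graph is simple and unweighted, then $1+\frac12\deg(i)\le\kappa_i^2\le1+\deg(i)$.

*Proof.* (a) Equation (1) gives $a^TLa=n$, so $\sum_ia_i^2\le n$ and, by Cauchy–Schwarz, $a_i^2\le n(L^{-1})_{ii}$. It also gives $1/a_i\le L_{ii}a_i$ and $a_i=\sum_k(L^{-1})_{ik}/a_k\ge(L^{-1})_{ii}/a_i$.

(b) Here $1/2\le1/L_{ii}\le(L^{-1})_{ii}\le1$.

(c) Here $a=\mathbf 1$, so $\kappa_i^2=\min\{f^TLf:f_i=1\}$. Taking $f=e_i$ gives the upper bound. For the lower bound, node $i$ contributes 1 and each neighbour $k$ contributes $(1-f_k)^2+f_k^2\ge1/2$. ∎

### 3.3 Confidence Intervals

Let $v_k=\|\sum_lL_{kl}w_l^*\|$, and define
$$\beta=\sqrt{d\log\Big(1+\frac{nT}{d\lambda}\Big)+2\log\frac n\delta},\qquad B_i=\min\bigg\{\|w^*\|_{\Sigma_0},\ \frac{\sqrt\lambda\,(L^{-1}v)_i}{\sqrt{(L^{-1})_{ii}}}\bigg\}.$$
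Thus $\beta=\tilde O(\sqrt d)$ is a single-user confidence radius. The term $B_i$ accounts for shrinkage towards the prior mean, and vanishes when $w^*=0$.

**Theorem 1.** *With probability at least $1-\delta$, for all $t\le T$, all users $i$ and all $x\in\mathbb R^d$,*
$$|x^T(\hat w_{i,t}-w_i^*)|\le(\kappa_i\beta+B_i)\,s_t(i,x).$$

*Proof sketch.* The vector $\psi=\Sigma_t^{-1}(e_i\otimes x)$ has one block $\psi_k\in\mathbb R^d$ per user, which describes that user's influence on the prediction. We bound each user's noise separately, and add the bounds using the following deterministic inequality.

**Lemma 2.** *Let $V_k=A_{k,t}+\lambda a_k^{-2}I_d$. Then $\sum_k\|\psi_k\|_{V_k}\le\kappa_i\,s_t(i,x)$.*

The lemma holds because the norms $\|\psi_k\|$ obey a maximum principle on the graph, whatever the data are. See Appendix A. ∎

The factor $\kappa_i\sqrt d$ is necessary, and a single sequence shows this for all users.

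**Theorem 2.** *Let $d\ge2$, and let $L$ and $\lambda$ be arbitrary. Suppose that $w_k^*=\Delta e_d$ for all $k$, where $0\le\Delta\le1/(100\sqrt\Lambda)$. There is an adaptive sequence of at most $C\Lambda dn^{3/2}$ single-item rounds after which, for every user $i$,*
$$\Pr\Big(e_d^T\hat w_i\le-\tfrac1{10}\kappa_i\sqrt d\,\sigma_i\Big)\ge1-e^{-\kappa_i^2d/600}.$$

*Proof sketch.* Each user is shown the direction that happened to receive high ratings, with a little of feature $d$ added. The new ratings disappoint, and the posterior blames feature $d$. When the amount added is proportional to $1/a_k$, equation (1) lets us sum these errors exactly. See Appendix B. ∎

The theorem includes $w^*=0$, the prior mean, and it holds for arbitrarily small $\lambda$. The error therefore cannot be removed by making the prior more diffuse.

## 4 Bandit Algorithms

Given an inflation $\rho\ge0$, G-TS draws $\tilde w\sim\mathcal N(\hat w_{t-1},\rho^2\Sigma_{t-1}^{-1})$ and picks the item maximizing $x^T\tilde w_{i_t}$. G-UCB instead maximizes $x^T\hat w_{i_t,t-1}+\rho\,s_{t-1}(i_t,x)$.

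An *inflation rule* sets $\rho$ in each round as a deterministic function of the history and the current user, before the current items are seen. This includes fixed schedules and widths based on log-determinants. A rule is *shared* if it does not depend on the current user.

### 4.1 Inflated Thompson Sampling and UCB

We propose giving each user $i$ a constant inflation $\rho_i$, set according to Theorem 1.

**Scalability:** An inflated sample is obtained by rescaling the deviation of an ordinary sample from the mean. The sampler of [12] therefore applies at the same cost per round. For the unweighted combinatorial prior, Lemma 1 gives $\kappa_i$ up to a constant from the degrees. For the normalized prior, let $W=2I_n-L$, and repeatedly replace all $a_i$ by the positive roots $y$ of $2y-1/y=(Wa)_i$. Since $\|W\|\le1$, this is a $\frac12$-contraction in $\ell_2$ with fixed point (1). All $\kappa_i$ are thus found up to a constant in $O(\operatorname{nnz}(L)\log n)$ time, before the first round.

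**Regret:** We first give the upper bound.

**Theorem 3.** *Let $T\ge2$ and $\delta=1/T$. If $\rho_i\ge\kappa_i\beta+B_i$ for all $i$, then G-TS and G-UCB satisfy*
$$\mathbb ER(T)\le C\sqrt{dT\log(KT)\log\Big(1+\frac T{d\lambda}\Big)\sum_i\rho_i^2}\;+3 .$$
*In each of the following cases, inflations that do not depend on $w^*$ give $\mathbb ER(T)=\tilde O(d\sqrt{HT})$:*

*(a) any $L$ and any preferences, with $\lambda\le d/(n\|L\|)$;*

*(b) the normalized prior and any preferences, with $\lambda\le d$;*

*(c) the combinatorial prior and preferences with $\max_kv_k\le2$ (for example, identical users), with $\lambda\le d$.*

*Proof sketch.* We apply the saturated-arms argument of [2] in each round with the current user's radius, and sum the variances user by user. See Appendix C. ∎

No inflation rule does better, on any graph.

**Theorem 4.** *Let $d\ge4$, let $L$ and $\lambda$ be arbitrary, and let $T\ge C\Lambda d^2n^2$. For G-TS or G-UCB with any inflation rule, there is an instance with identical users and $K=2$ on which*
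$$\mathbb ER(T)\ge c\,d\sqrt{HT/\log T}.$$
*For a shared rule, $H$ can be replaced by $n\max_i\kappa_i^2$.*

*Proof sketch.* We apply Theorem 2 to half of the features. Whenever the inflation is small, we offer the underestimated feature, and the algorithm declines it without learning anything. Whenever the inflation is large, we offer a worthless feature from the other half, and the algorithm explores it. See Appendix D. ∎

For bounded $\Lambda$, the condition on $T$ is the range in which the bound $dn\sqrt T$ is non-trivial.

### 4.2 Uninflated Thompson Sampling

Theorems 2 and 4 choose items in response to the history. For Thompson sampling as it is stated and run in [12], this is unnecessary.

**Theorem 5.** *Let $d,n\ge2$. There is a fixed sequence of users and item pairs, of length $T_1=O\big(n\log n\,(\lambda\|L\|_\infty+\log n)\big)$, with the following property. Let $w_k^*=\Delta e_2$ for all $k$, where $0<\Delta\le c/\sqrt{\Lambda\log n}$. Take any user $i$ with $\kappa_i\ge C\log n$, and continue the sequence by repeatedly offering $\{e_2,0\}$ to $i$. Then G-TS with inflation at most 1 has*
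$$\mathbb ER(T)\ge\Delta T/8\qquad\text{whenever}\quad 2T_1\le T\le\exp(c\kappa_i^2/\log n).$$

*Proof sketch.* Every user is offered two equally good items that share a little of feature 2. The algorithm tends to choose the overestimated one, which produces the bias of Theorem 2. See Appendix E. ∎

## 5 Examples

The table gives the best worst-case regret, up to logarithms, in the setting of Theorem 4. The upper bounds follow from Theorem 3(a), and the lower bounds hold for every $\lambda$.

| Prior | Per-user inflation | Shared inflation |
|---|---|---|
| No graph ($L=I_n$) | $d\sqrt{nT}$ | $d\sqrt{nT}$ |
| Normalized, any graph | $d\sqrt{nT}$ | $d\max_i\kappa_i\sqrt{nT}$ |
| Normalized, star | $d\sqrt{nT}$ | $dn\sqrt T$ |
| Combinatorial, unweighted | $d\sqrt{(n+\lvert\mathcal E\rvert)T}$ | $d\sqrt{(1+\max_i\deg(i))\,nT}$ |

**Normalized prior:** Vaswani et al. observed in experiments that an imperfect graph did no harm. Theorem 3(b) gives a worst-case guarantee of this kind for every graph, with no smoothness assumption, provided that inflation is set per user.

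This proviso matters. On a star, every leaf has $a_k\ge1/\sqrt2$, so (1) gives $\kappa_{\rm hub}^2\ge(n-1)/8$. Their $dn\sqrt T$ bound therefore cannot be improved by any shared rule. Without inflation, Theorem 5 gives linear regret for $e^{cn/\log n}$ rounds on large stars, with only two features.

**Combinatorial prior:** Here $H=\sum_i1/(L^{-1})_{ii}\ge n^2/\operatorname{Tr}(L^{-1})$, and $H$ is non-decreasing in every edge weight. A small $\operatorname{Tr}(L^{-1})$, which signals good connectivity in [12], therefore forces a *large* long-run regret. Moreover, $\kappa_i\sigma_i=1/\sqrt\lambda$. The herding factor exactly cancels the reduction in prior standard deviation that the graph provides.

## 6 Discussion

One scaling of the prior determines both how reliable the GMRF posterior is for each user and the regret of sampling from it.

Our regret lower bounds are worst-case statements about G-TS and G-UCB. They do not prevent the graph from helping over short horizons, or when $\lambda$ grows with $T$. Two cases remain open. Theorem 4 uses adaptive item sets, and we do not know the best inflation for sequences fixed in advance. It also does not cover inflations that depend on the current items.

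# Supplementary Material

## A Confidence Upper Bound

*Proof of Theorem 1.* We use Theorem 1 of [1]. For a fixed $V\succ0$ and predictable vectors $x_t$, with probability at least $1-\delta$, at all times,
$$\Big\|\sum\eta_tx_t\Big\|^2_{(V+\sum x_tx_t^T)^{-1}}\le\log\frac{\det(V+\sum x_tx_t^T)}{\det V}+2\log\frac1\delta .$$
Let $S_k$ be the sum of $\eta_tx_t$ over user $k$'s rounds so far. Apply the inequality to each user with $V=\lambda a_k^{-2}I_d$ and confidence $\delta/n$. Since $a_k^2\le n$, the trace-determinant inequality shows that, with probability at least $1-\delta$, we have $\|S_k\|_{V_k^{-1}}\le\beta$ for all $k$ and all $t\le T$.

The error decomposes as
$$x^T(\hat w_{i,t}-w_i^*)=\sum_k\psi_k^TS_k-\psi^T\Sigma_0w^*.$$
Write $s=s_t(i,x)$. By Lemma 2, the first term has absolute value at most $\beta\sum_k\|\psi_k\|_{V_k}\le\kappa_i\beta s$.

We bound the second term in two ways. Since $\|\psi\|_{\Sigma_0}\le\|\psi\|_{\Sigma_t}=s$, it is at most $s\|w^*\|_{\Sigma_0}$. Also, the $i$th diagonal block of $\Sigma_t^{-1}$ is at most $\sigma_i^2I_d$, so $\|\psi_i\|\le\sigma_is$. Inequality (3) below then gives
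$$|\psi^T\Sigma_0w^*|\le\lambda\sum_k\|\psi_k\|v_k\le\lambda\sigma_is\,\frac{(L^{-1}v)_i}{(L^{-1})_{ii}} .$$
The smaller of these two bounds is $B_is$. ∎

It remains to prove the lemma.

*Proof of Lemma 2.* Assume $x\ne0$ and put $q_k=\|\psi_k\|$. Since $s^2=x^T\psi_i>0$, we have $q_i>0$. Block $k$ of the equation defining $\psi$ is
$$\lambda\sum_lL_{kl}\psi_l+A_{k,t}\psi_k=x\,\mathbb 1\{k=i\}.$$
Take the inner product with $\psi_k/q_k$, and use $L_{kl}\le0$ for $l\ne k$. This step is a discrete Kato inequality (compare [5]), and it gives
$$\lambda(Lq)_k+\frac{\psi_k^TA_{k,t}\psi_k}{q_k}\le\frac{s^2}{q_i}\,\mathbb 1\{k=i\}. \tag{2}$$
If $q_k=0$, then $(Lq)_k\le0$, so (2) still holds with the fraction on the left read as zero.

By (2), $(Lq)_k\le0$ for $k\neq i$. The vector $f=q_iL^{-1}e_i/(L^{-1})_{ii}$ satisfies $f_i=q_i$ and $(Lf)_k=0$ for $k\ne i$. Deleting row and column $i$ of $L$ leaves a matrix with non-negative inverse, so $q\le f$. Together with (1), this gives
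$$q_k\le q_i\frac{(L^{-1})_{ik}}{(L^{-1})_{ii}},\qquad\text{and hence}\qquad\sum_k\frac{q_k}{a_k}\le\frac{q_ia_i}{(L^{-1})_{ii}}. \tag{3}$$

Next, multiply (2) by $a_k$ and sum over $k$. Since $a^TLq=\sum_kq_k/a_k$, we obtain
$$\sum_{k:\,q_k>0}\frac{a_k}{q_k}\|\psi_k\|_{V_k}^2\le\frac{a_is^2}{q_i}.$$
By Cauchy–Schwarz and (3),
$$\Big(\sum_k\|\psi_k\|_{V_k}\Big)^2\le\frac{q_ia_i}{(L^{-1})_{ii}}\cdot\frac{a_is^2}{q_i}=\kappa_i^2s^2.\qquad∎$$

## B Confidence Lower Bound

*Proof of Theorem 2.* Let $D$ be diagonal with entries $D_k=\lambda/a_k^2$. By Lemma 1, $D_k\le\lambda L_{kk}\le\Lambda$. For a fixed user $i$, define the weights
$$\omega_k=\big[(\lambda L+D)^{-1}\big]_{ik}\sqrt{D_k}\,/\,\sigma_i\ \ge0 .$$
Equation (1) gives $(\lambda L+D)a=2\sqrt\lambda\,D^{1/2}\mathbf 1$. Also, $(\lambda L+D)^{-1}D(\lambda L+D)^{-1}\preceq(\lambda L)^{-1}$. Hence
$$\sum_k\omega_k=\kappa_i/2,\qquad\sum_k\omega_k^2\le1. \tag{4}$$

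**The sequence.** Let $m=\lceil100\Lambda\sqrt n\rceil$ and $\tau_k=\sqrt{2D_k/m}\le1$. For each user $k$:

1. Show each of $e_1,\dots,e_{d-1}$ exactly $m$ times. Write the $d-1$ rating totals as $\sqrt m\,z_k$, and put $\theta_k=z_k/\|z_k\|$.
2. Show the item $\frac12(\theta_k,\tau_k)$ exactly $4m$ times. Write the rating total as $2\sqrt m\,\zeta_k$.

This takes $(d+3)mn$ rounds. The variables $z_k\sim\mathcal N(0,I_{d-1})$ and $\zeta_k\sim\mathcal N(\sqrt{2D_k}\Delta,1)$ are all independent, and $0\le\mathbb E\zeta_k\le0.015$. The resulting statistics are
$$A_k=m\begin{pmatrix}I+\theta_k\theta_k^T&\tau_k\theta_k\\ \tau_k\theta_k^T&\tau_k^2\end{pmatrix},\qquad b_k=\sqrt m\begin{pmatrix}z_k+\zeta_k\theta_k\\ \tau_k\zeta_k\end{pmatrix}.$$

**The posterior mean.** First keep the prior only on feature $d$, by setting $\Sigma'=\lambda L\otimes e_de_d^T+\operatorname{diag}(A_k)$. Eliminate the first $d-1$ features from the system $\Sigma'w=b$, using $(I+\theta_k\theta_k^T)^{-1}\theta_k=\theta_k/2$. The remaining system has matrix $\lambda L+D$ and right-hand sides $\sqrt{D_k/2}\,(\zeta_k-\|z_k\|)$. With $\phi=e_i\otimes e_d$, this gives $\|\phi\|_{\Sigma'^{-1}}\le\sigma_i$ and
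$$\phi^T\Sigma'^{-1}b=\frac{\sigma_i}{\sqrt2}\sum_k\omega_k(\zeta_k-\|z_k\|).$$

We now restore the rest of the prior. Put $\epsilon=\Lambda/m\le1/(100\sqrt n)$. Since $A_k\succeq m(I_d-e_de_d^T)$, we have $\Sigma'\preceq\Sigma\preceq(1+\epsilon)\Sigma'$. Therefore $0\preceq\Sigma'^{-1}-\Sigma^{-1}\preceq\epsilon\Sigma'^{-1}$. Moreover, $b_k^TA_k^{-1}b_k=\|z_k\|^2+\zeta_k^2$, so $\|b\|_{\Sigma'^{-1}}\le\|(z,\zeta)\|$. By Cauchy–Schwarz,
$$\frac{e_d^T\hat w_i}{\sigma_i}\le F:=\frac1{\sqrt2}\sum_k\omega_k(\zeta_k-\|z_k\|)+\epsilon\|(z,\zeta)\|.$$

**Concentration.** The standard bound on the mean of a Gaussian norm gives $\mathbb E\|z_k\|\ge(d-1)/\sqrt d\ge\sqrt d/2$. Using (4), $\kappa_i\ge1$ and $d\ge2$,
$$\mathbb EF\le\frac{\kappa_i}{2\sqrt2}\Big(0.015-\frac{\sqrt d}2\Big)+0.011\sqrt d\le-0.16\,\kappa_i\sqrt d .$$
By (4), $F$ is a $1.01$-Lipschitz function of $(z,\zeta)$. Gaussian concentration gives $\Pr(F>\mathbb EF+y)\le\exp(-y^2/(2\cdot1.01^2))$. Taking $y=0.06\,\kappa_i\sqrt d$ proves the theorem. ∎

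## C Regret Upper Bound

*Proof of Theorem 3.* Condition on the history, user and items of a round at which the bound of Theorem 1 holds. Let $\rho=\rho_{i_t}\ge1$. For item $j$, let $\mu_j$ be its mean rating and $s_j$ its posterior standard deviation. Put $\bar s_j=\min\{1,s_j\}$ and $\mu^*=\max_j\mu_j$, and let $J$ be the chosen item.

For G-UCB, we have $\mu^*-\mu_J\le\min\{2,2\rho s_J\}\le2\rho\bar s_J$.

For G-TS we follow [2]. Let $Y_j$ be the sampled rating, and put $\ell=1+\sqrt{2\log(64KT)}$. Let $E$ be the event that $|Y_j-\mu_j|\le\ell\rho s_j$ for all $j$. It fails with probability at most $1/(32T)$.

Call $j$ *unsaturated* if $\mu^*-\mu_j\le\ell\rho s_j$. The optimal item is unsaturated. Let $j_0$ be an unsaturated item with the smallest $s_j$. The optimal item's sample is at least $\mu^*$ with probability at least $\Pr(\mathcal N(0,1)\ge1)>0.158$. When this happens and $E$ holds, $J$ is unsaturated. Hence $\Pr(s_J\ge s_{j_0})\ge1/8$, and so $\bar s_{j_0}\le8\,\mathbb E\bar s_J$.

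On $E$, the inequality $Y_J\ge Y_{j_0}$ gives
$$\mu^*-\mu_J\le\min\{2,\ \ell\rho(2s_{j_0}+s_J)\}\le2\ell\rho(\bar s_{j_0}+\bar s_J).$$
The conditional expected regret is therefore at most $18\ell\rho\,\mathbb E\bar s_J+1/T$.

We now sum over rounds. Since $L\succeq I_n$, we have $s_t(i,x)\le\|x\|_{(\lambda I_d+A_{i,t})^{-1}}$. By the elliptical potential lemma [1, Lemma 11], the sum of $\bar s_J^2$ over any one user's rounds is at most $\Gamma=2d\log(1+T/(d\lambda))$. If user $i$ has $T_i$ rounds, then
$$\sum_t\rho_{i_t}\bar s_{J_t}\le\sum_i\rho_i\sqrt{\Gamma T_i}\le\sqrt{\Gamma T\sum_i\rho_i^2}.$$
Rounds at which the confidence bound fails contribute at most $2T\delta=2$ in expectation. This proves the main bound.

For the three cases, it suffices to give known upper bounds on the $B_i$ whose squares sum to $O(dH)$.

(a) We have $B_i\le\sqrt{\lambda n\|L\|}\le\sqrt d$.

(b) Entrywise, $v\le(4I_n-L)\mathbf 1$. Hence $B_i\le6\sqrt\lambda\,(L^{-1}\mathbf 1)_i$, and $\|L^{-1}\mathbf 1\|^2\le n$.

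(c) Since $L^{-1}\mathbf 1=\mathbf 1$, we have $B_i\le2\sqrt\lambda\,\kappa_i$. ∎

## D Regret Lower Bound

*Proof of Theorem 4.* Let $p=\lceil d/2\rceil$ and $\Delta=1/(100\sqrt\Lambda)$. Give every user the preference vector $\Delta e_p+\frac12e_d$. Call the features $p+1,\dots,d-1$ *decoys*. There are between $d/5$ and $d/2$ of them. Define
$$\bar\rho_i=\frac{\kappa_i\sqrt p}{20\sqrt{\log T}},\qquad M_i=\Big\lfloor\frac{T\kappa_i^2}{2dH}\Big\rfloor,\qquad m_1=\Big\lfloor\frac T{4n}\Big\rfloor,\qquad\varepsilon=\frac d{100}\sqrt{\frac H{T\log T}} .$$
Since $1\le\kappa_i^2\le n$ and $T\ge C\Lambda d^2n^2$, these satisfy
$$M_i\ge\Lambda,\qquad\varepsilon\le\Delta,\qquad\frac{\bar\rho_i}{\sqrt{2M_i}}\ge3\varepsilon,\qquad8M_i\varepsilon^2\le m_1. \tag{5}$$

**The sequence.**

1. Run the sequence of Theorem 2 on the first $p$ features. Call user $i$ *misled* if it ends with $e_p^T\hat w_i\le-\kappa_i\sqrt p\,\sigma_i/10$. Each user is misled with probability at least $c_0=1-e^{-1/300}$.
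2. Show $e_d$ to each user $m_1$ times.
3. For each user $i$ and decoy $j$, schedule $M_i$ rounds. If $i$ is not misled, offer $\{0\}$. Otherwise, evaluate the inflation rule. If $\rho<\bar\rho_i$, offer $\{e_p,0\}$. If $\rho\ge\bar\rho_i$, offer $\{\varepsilon e_d,ue_j\}$, where $u\in\{\pm1\}$ makes $u\,e_j^T\hat w_i\ge0$.

Each stage takes at most $T/4$ rounds, and stage 3 takes at least $T/20$. In the remaining rounds we offer $\{0\}$. Every item lies either in the first $p$ features or on one later axis, so the posterior factorizes over these groups of features.

**Two unlikely events.** The first event is that $e_p$ is chosen in stage 3. Until this happens, the posterior of the first $p$ features does not change. When $e_p$ is offered, its estimated rating is at least $2\sqrt{\log T}$ inflated standard deviations below zero. So G-UCB never chooses it, and G-TS chooses it with probability at most $T^{-2}$ per round. The event has probability at most $1/T$.

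The second event is that $e_d^T\hat w_k>1$ for some $k$ at some time after stage 2. The vector of errors in feature $d$ is $(\lambda L+N)^{-1}(S-\frac12\lambda L\mathbf 1)$. Here $N\succeq m_1I_n$ is diagonal, and the noise sum $S\in\mathbb R^n$ is a martingale with $\mathbb E\|S\|^2\le T$. The error has norm at most $(\|S\|+\Lambda\sqrt n/2)/m_1$, which is at most $1/2$ while $\|S\|\le m_1/4$. By Doob's inequality, the event has probability at most $16T/m_1^2=O(n^2/T)$.

For large $C$, the two events have total probability at most $c_0/2$.

**Regret in one round.** Fix a round of stage 3 scheduled for $(i,j)$. With probability at least $c_0/2$, user $i$ is misled and neither event has occurred yet. Condition on such a history.

If $\rho<\bar\rho_i$, the expected regret is at least $\Delta/2\ge\varepsilon/2$.

If $\rho\ge\bar\rho_i$, choosing the decoy costs $\varepsilon/2$. Its estimated rating is at most $\varepsilon$ below that of $\varepsilon e_d$. Its posterior variance is at least $1/(\lambda L_{ii}+M_i)\ge1/(2M_i)$.

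- For G-TS, the two sampled ratings are independent. By (5), their difference has standard deviation at least $3\varepsilon$. The decoy is chosen with probability at least $\Pr(\mathcal N(0,1)>1/3)>1/3$.
- For G-UCB, (5) shows that the decoy's bonus exceeds the other item's bonus by at least $\rho\big(1/\sqrt{2M_i}-\varepsilon/\sqrt{m_1}\big)\ge3\varepsilon/2$. The decoy is therefore chosen.

Summing over stage 3 gives $\mathbb ER(T)\ge\frac{c_0}2\cdot\frac\varepsilon6\cdot\frac T{20}$, as claimed.

For a shared rule, let $i^*$ maximize $\kappa_i$. In the definitions above, replace every $\kappa_i$ by $\kappa_{i^*}$, and $H$ by $n\kappa_{i^*}^2$. Run stage 3 whenever $i^*$ is misled. The inflation is now known before the user is chosen, so we give rounds with small inflation to $i^*$ and the others to the scheduled user. The rest of the proof is unchanged. ∎

## E Linear Regret without Inflation

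*Proof of Theorem 5.* We use $D$ and the weights $\omega_k$ from Appendix B. Set
$$g=\sqrt{2\log(24n)},\qquad\varepsilon=\frac1{100},\qquad\alpha=\frac\varepsilon{4g},\qquad M=\Big\lceil\max\Big\{\frac{\lambda\|L\|_\infty}{\alpha^2},\frac{g^4}{\varepsilon^2}\Big\}\Big\rceil .$$
Let $\tau_k=\sqrt{D_k/M}\le\alpha$, and assume $\Delta\le\varepsilon\alpha/\sqrt\Lambda$.

**The sequence.** In the first phase, show $e_1$ to each user $k$ exactly $M$ times, and write the rating total as $\sqrt Mz_k$. In the second phase, offer each user $k$ the pair $\{\pm\alpha e_1+\tau_ke_2\}$ exactly $M$ times, in a fixed order. Thus $T_1=2nM$.

Let $u_t\in\{\pm1\}$ be the sign chosen in round $t$. With sums over user $k$'s second-phase rounds so far, define
$$p_k=\frac1M\sum1,\qquad\bar u_k=\frac1M\sum u_t,\qquad\zeta_k=\frac1{\sqrt M}\sum r_t,\qquad\zeta_k'=\frac1{\sqrt M}\sum u_tr_t .$$
The mean ratings contribute at most $\sqrt{D_k}\Delta\le\varepsilon\alpha$ in absolute value to each of $\zeta_k$ and $\zeta'_k$.

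**A good event.** Consider the following six conditions, for each user $k$ or $i$:

1. $|z_k|\le g$.
2. $|\zeta_k|\le1.01g$ at all times.
3. $|\zeta'_k|\le1.01g$ at all times.
4. At time $T_1$, $\big|\bar u_k-\frac1M\sum\mathbb E[u_t\mid\text{past}]\big|\le g/\sqrt M$.
5. At time $T_1$, $\sum_k\omega_k\zeta_k\le g+\varepsilon\alpha\kappa_i/2$.
6. $\sum_k\omega_k\mathbb 1\{|z_k|\ge1\}\ge0.15\kappa_i-g$.

Each fails with probability at most $2e^{-g^2/2}=1/(12n)$. Conditions 1 and 5 follow from Gaussian tails and (4). Conditions 2 and 3 follow from the maximal inequality for sub-Gaussian martingales. Conditions 4 and 6 follow from the Azuma–Hoeffding inequality, using (4) and $\Pr(|z_k|\ge1)>0.3$. All the conditions therefore hold together with probability at least $1/2$. We work on this event.

**The first feature barely moves.** Put $X_k=\sqrt M\,e_1^T\hat w_k$ and $h_k=e_2^T\hat w_k$. At any time in the second phase, the equations $\Sigma\hat w=b$ read
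$$\frac\lambda M(LX)_k+(1+\alpha^2p_k)X_k+\alpha\bar u_k\sqrt{D_k}\,h_k=z_k+\alpha\zeta'_k, \tag{6}$$
$$\lambda(Lh)_k+p_kD_kh_k=\sqrt{D_k}\,(\zeta_k-\alpha\bar u_kX_k). \tag{7}$$
The inverse of the matrix in (7) lies entrywise between $0$ and $(\lambda L)^{-1}$. By (1), $(\lambda L)^{-1}D^{1/2}\mathbf 1=D^{-1/2}\mathbf 1$. Hence $\sqrt{D_k}|h_k|\le1.01g+\alpha\|X\|_\infty$ for all $k$. Substituting this into (6) gives
$$\|X-z\|_\infty\le3\alpha^2\|X\|_\infty+2.02\,\alpha g .$$
Since $\|X\|_\infty\le g+\|X-z\|_\infty$, we obtain $\|X-z\|_\infty\le4\alpha g=\varepsilon$ throughout the phase.

**The choices follow the noise.** The posterior variance of feature 1 is at most $1/M$, and the inflation is at most 1. So $u_t$ is the sign of a Gaussian with mean $X_k$ and variance at most 1. It follows that $z_k\,\mathbb E[u_t\mid\text{past}]$ is at least $0.6$ if $|z_k|\ge1$, at least $0$ if $|z_k|>\varepsilon$, and at least $-\varepsilon$ otherwise. By conditions 1 and 4 and the bound $g^2/\sqrt M\le\varepsilon$, at time $T_1$ we have
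$$\bar u_kX_k\ge0.6\cdot\mathbb 1\{|z_k|\ge1\}-3\varepsilon .$$

**The second feature is underestimated.** At time $T_1$, every $p_k$ equals 1. Equation (7), identity (4) and conditions 5 and 6 give
$$\frac{h_i}{\sigma_i}=\sum_k\omega_k(\zeta_k-\alpha\bar u_kX_k)\le2g-0.07\,\alpha\kappa_i .$$
If $\kappa_i\ge C\log n$, the right side is at most $-c'\kappa_i/\sqrt{\log n}$ for an absolute constant $c'>0$.

When user $i$ is now offered $\{e_2,0\}$, G-TS chooses $e_2$ with probability at most $\exp(-c'^2\kappa_i^2/(2\log n))$. Choosing $0$ leaves the posterior unchanged. For $T$ in the stated range, G-TS therefore never chooses $e_2$, with conditional probability at least $1/2$. In that case it loses $\Delta$ in each of at least $T/2$ rounds. Hence $\mathbb ER(T)\ge\Delta T/8$. ∎
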